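\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remrk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Limits of Geometric Matrix Completion:\\ Laminar Patterns and Two Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completing a matrix of rank $r$ can be posed as a search for its column space. Dai, Kerman and Milenkovic proposed a continuous geometric objective for this search. They proved that almost every starting point has a descent path to a global minimizer if the matrix has rank one or is fully sampled. We study how far this guarantee extends. Call a sampling pattern \emph{laminar} if the observed sets of any two columns with more than $r$ observed entries are nested or disjoint. For a laminar pattern, every rank-$r$ matrix and every starting point admit a path to a global minimizer along which the objective never increases. Conversely, suppose that $r\ge2$ and that every $r+1$ rows are observed together in at least $r$ columns. If the pattern is not laminar, then an open set of rank-$r$ matrices has spurious local minimizers and an open set of starting points with no such path. In particular, descent paths survive the loss of one entry but not always of two. Finally, for $m\ge4$ and $n$ large in terms of $m$, we construct an $m\times n$ matrix of rank two, with two missing entries and a unique completion, on which gradient flow from a random start succeeds with probability at most $e^{-cm}$, for an absolute constant $c>0$.
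\end{abstract}

\section{Introduction}

Many data sets are modeled by a low-rank matrix of which only some entries can be measured. Once the column space of such a matrix is known, filling in the other entries is a linear problem. Completion can therefore be treated as a search over the Grassmann manifold. This search is nonconvex, and one would like to know when local descent suffices.

Most answers concern least-squares objectives. For incoherent matrices under random sampling, suitably regularized factorized objectives have no spurious local minimizers \cite{GLM,GJZ}. Without such assumptions, least squares fails already in rank one. Dai, Milenkovic and Kerman \cite{SET} exhibited barriers to the subspace search for a $3\times3$ matrix with three missing entries. For the symmetric factorized objective, Yal\c{c}{\i}n, Zhang, Lavaei and Sojoudi \cite{YZLS} found rank-one instances with spurious minimizers and only two missing entries. They also found instances with exponentially many spurious minimizers, on which gradient flow succeeds with exponentially small probability.

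The geometric objective of Dai, Kerman and Milenkovic \cite{DKM} was designed to remove the barriers. It measures the angle between a candidate subspace and the span of all completions of a column, a distance that has since been used for high-rank completion as well \cite{LJP}. Theorem 2 of \cite{DKM} gives a descent path from almost every starting point to a global minimizer in two cases: rank one with any sampling pattern, and any rank with full sampling. The guarantee is unusual in that it holds for \emph{every} matrix, whatever its size or coherence. It also shows that the rank-one counterexamples above do not carry over. The case of higher rank with missing entries was left open in \cite{DKM}, and we know of no published guarantee or counterexample for this objective in that case.

We ask which sampling patterns support a guarantee for every matrix. Our results are the following.
\begin{enumerate}
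\item Descent paths exist for all \emph{laminar} patterns, in every rank, for every matrix and from every starting point. Laminar patterns include full sampling, one missing block and all staircase patterns. The paths consist of finitely many plane rotations.
\item Laminarity is also necessary when $r\ge2$ and every $r+1$ rows are observed together in at least $r$ columns. Within this class, every other pattern traps descent for an open set of matrices. The class contains all patterns with $r$ complete columns, and so the failure occurs even when the column space can be read directly from the data.
\item The failure can be the typical outcome of a random start. We give a rank-two matrix with only two missing entries, and with many more columns than rows, on which gradient flow succeeds with probability exponentially small in the number of rows.
\end{enumerate}
Our counterexamples are coherent and ill-conditioned. They limit guarantees that hold for all matrices, such as those of \cite{DKM}, and say nothing against guarantees that assume incoherence.

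Section \ref{sec:prelim} collects definitions. Section \ref{sec:example} presents the example with two missing entries. The main theorems are stated in Section \ref{sec:main}, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendices.

\section{The Geometric Objective and Preliminaries}\label{sec:prelim}

Let $X=[x_1,\dots,x_n]\in\R^{m\times n}$ have known rank $r<m$. A sampling pattern $\Omega$ is given by the sets $\Omega_i\subset[m]$ of rows observed in column $i$. For $K\subset[m]$, let $D_K$ be the projection onto the coordinate subspace $\R^K\subset\R^m$, and write $D_i=D_{\Omega_i}$. We represent an $r$-dimensional subspace by an $m\times r$ matrix $U$ with orthonormal columns, use the same letter for the subspace, and put $P=UU^T$.

\subsection{The objective}

If $D_ix_i=0$, set $f_i=0$. Otherwise let $\bar x_i=D_ix_i/\|D_ix_i\|$, and let $B_i$ be the span of $\bar x_i$ and the vectors $e_k$, $k\notin\Omega_i$. Let $f_i(U)$ be the squared sine of the smallest principal angle between $U$ and $B_i$, so that
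\begin{equation}\label{eq:dist}
\sqrt{f_i(U)}=\min_{u\in U,\ \|u\|=1}\dist(u,B_i)=\min_{b\in B_i,\ \|b\|=1}\|(I-P)b\|.
\end{equation}
The geometric objective of \cite{DKM} is $f=\sum_if_i$. It vanishes at $\spn(X)$, so its global minimizers are its zeros. The first expression in \eqref{eq:dist} can be written as
\begin{equation}\label{eq:var}
f_i(U)=\min_{\|w\|=1}\left(\|D_iUw\|^2-(\bar x_i^TUw)^2\right).
\end{equation}
The second shows that $\sqrt{f_i}$ is $1$-Lipschitz in $P$ for the operator norm. It also gives
\begin{equation}\label{eq:test}
\sqrt{f_i(U)}\le\frac{\|(I-P)y\|}{\|y\|}\qquad\text{whenever }y\ne0\text{ and }D_iy=D_ix_i,
\end{equation}
which holds trivially when $D_ix_i=0$.

A \emph{descent path} is a continuous path along which $f$ is nonincreasing. A local minimizer is \emph{spurious} if its value is positive.

\subsection{Sampling patterns}

If $|\Omega_i|\le r$, then $f_i$ vanishes identically, by a dimension count. We call column $i$, and the set $\Omega_i$, \emph{active} if $|\Omega_i|\ge r+1$. The pattern is \emph{laminar} if any two active sets are nested or disjoint. Nested groups of variables, and groups that are never observed together, also play a classical role in factoring likelihoods for incomplete data \cite{Rubin}.

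The pattern is \emph{saturated} if every set of $r+1$ rows is contained in $\Omega_i$ for at least $r$ columns $i$. This holds if $r$ columns are complete, and also if each row has at most $(n-r)/(r+1)$ missing entries. By the Chernoff and union bounds, it holds with probability at least $1-1/m$ when entries are observed independently at a rate $p$ with $np^{r+1}\ge8(r+2)\log m$.

Call $X$ \emph{generic} if all its $r\times r$ minors are nonzero. Generic matrices form an open set of full measure in the manifold of rank-$r$ matrices.

\begin{lemma}\label{lem:unique}
If $\Omega$ is saturated and $X$ is generic, then $\spn(X)$ is the only zero of $f$.
\end{lemma}
\begin{IEEEproof}
Let $f(U)=0$, and choose a set $R$ of $r$ rows such that $D_R$ is injective on $U$. Fix $\rho\notin R$ and put $T=R\cup\{\rho\}$. If $T\subset\Omega_i$, then a nonzero $u\in U\cap B_i$ satisfies $D_Tu=cD_Tx_i$, and $c\ne0$ because $D_Ru\ne0$. Thus $D_Tx_i\in\spn(D_TU)$. There are at least $r$ such columns, so $\spn(D_TU)=\spn(D_TX)$. Coordinate $\rho$ is therefore the same linear function of the coordinates in $R$ on both $U$ and $\spn(X)$. Since $\rho$ was arbitrary, the two subspaces coincide.
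\end{IEEEproof}

\subsection{Gradient trajectories}

By the gradient formula of \cite[Sec.~III-C]{DKM}, the gradient flow of $f$ is
\begin{equation}\label{eq:flow}
\dot U=2(I-P)\Sigma U,\qquad \Sigma=\sum_i\Sigma_i,\qquad\Sigma_i=b_ib_i^T,
\end{equation}
where $b_i$ is a unit vector of $B_i$ closest to $U$. When there are several such vectors, we allow $\Sigma_i$ to be any convex combination of the corresponding matrices. A \emph{gradient trajectory} is an absolutely continuous curve that satisfies \eqref{eq:flow} almost everywhere. Trajectories exist from every starting point by the standard theory of differential inclusions \cite{Fil}. Our statements apply to all of them.

For every closest vector $b_i$ at time $t$ we have $f_i(U(t'))\le1-\|U(t')^Tb_i\|^2$, with equality at $t'=t$. Hence, almost everywhere,
\[
\dot f_i=-\langle2(I-P)\Sigma_iU,\dot U\rangle,\qquad \dot f=-\|\dot U\|_F^2 .
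\]
In particular, trajectories are descent paths. We will also use
\begin{equation}\label{eq:basic}
\|(I-P)\Sigma_iU\|_F\le\sqrt{f_i},\qquad\frac{d}{dt}\|Py\|^2=4y^T(I-P)\Sigma Py\quad(y\text{ fixed}).
\end{equation}

\section{Barriers for the Geometric Objective}\label{sec:example}

The barriers of \cite{SET} come from discontinuities of the Frobenius objective. Although $f_i$ is continuous, it can have a narrow peak where $U$ nearly meets $B_i$ in \emph{two} dimensions. This cannot happen in rank one. In the next example, a second incomplete column holds the search on a curve that runs through such a peak.

\emph{Example 1:} Let $m\ge4$, $n\ge5$ and $\eps=1/n$. Define
\[
v=e_1+e_2+e_3,\qquad z_\tau=\tau e_1+2e_2+\eps e_4,\qquad V_\tau=\spn(v,z_\tau).
\]
Let $\bar v=v/\sqrt3$, and let $\bar z$ be a unit vector of $V_{-1}$ orthogonal to $v$. The columns of $X$ are
\[
x_1=z_{-1},\quad x_2=v+\eps z_{-1},\quad x_3,x_4=\sqrt{1-\eps^3/2}\;\bar v\pm\sqrt{\eps^3/2}\;\bar z,\quad x_i=v\ \ (i\ge5).
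\]
Only the entries $(1,1)$ and $(2,2)$ are missing. Columns 3 and 4 span $V_{-1}$, which is therefore the only zero of $f$. This plane contains neither $e_1$ nor $e_2$, so the rank-two completion is unique.

Put $N=n-2-\eps^3$. The complete columns satisfy $\sum_{i\ge3}\bar x_i\bar x_i^T=N\bar v\bar v^T+\eps^3\bar z\bar z^T$. Hence
\begin{equation}\label{eq:split}
f=g+f_2+\eps^3\psi,\qquad g=Nd^2+f_1,\qquad d=\|(I-P)\bar v\|,\qquad\psi=\|(I-P)\bar z\|^2 .
\end{equation}
The term $g$ vanishes on every $V_\tau$, and $\tau$ is the value that $V_\tau$ assigns to the entry $(1,1)$. The other two terms behave as follows.

\begin{lemma}\label{lem:example}
There is an absolute constant $C$ such that the following hold for large $n$.
\begin{enumerate}
\item Uniformly for $0\le\tau\le5/2$,
\[
\psi(V_\tau)=\Psi(\tau)+o(1),\qquad\Psi(\tau)=\frac{3(\tau+1)^2}{7(\tau^2-2\tau+4)}=1-\frac{(5-2\tau)^2}{7(\tau^2-2\tau+4)} .
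\]
\item $\sqrt{f_2(V_0)}\ge\eps/C$.
\item For every plane $U$ and every $\tau\ge1$, we have $\sqrt{f_2(U)}\le C\left(d+\eps\|(I-P)z_\tau\|+\eps^2\right)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The number $\psi(V_\tau)$ is the squared sine of the angle between the projections of $z_\tau$ and $z_{-1}$ onto $v^\perp$. At $\eps=0$ these projections have squared norms $(2\tau^2-4\tau+8)/3$ and $14/3$, and inner product $(10-4\tau)/3$. This gives part 1.

The first four entries of $x_2$ are $1-\eps,\ 1+2\eps,\ 1,\ \eps^2$, and the others are zero. So $e_1-(1-\eps)e_3$ and $e_4-\eps^2e_3$ are orthogonal to $B_2$. Their inner products with $\alpha v+\beta z_0$ are $\eps\alpha$ and $\eps(\beta-\eps\alpha)$. Part 2 now follows from \eqref{eq:dist}.

For part 3, apply \eqref{eq:test} to $y=v-(\eps/\tau)z_\tau+\eps^2(1+1/\tau)e_4$. This vector agrees with $x_2$ outside row 2 and has norm at least one.
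\end{IEEEproof}

Along the curve $V_\tau$, the objective near $\tau=2$ is thus about $\frac{27}{28}\eps^3$. To reach the solution $\tau=-1$, one must either cross a peak of height at least $\eps^2/C^2$ at $\tau=0$, or go around through $\tau=\infty$ and cross a peak of height about $\eps^3$ at $\tau=5/2$. We shall see that gradient flow usually lands between the two peaks.

\section{Performance Guarantees and Their Limits}\label{sec:main}

The following theorem settles the question for all saturated patterns.

\begin{thm}\label{thm:main}
Let $2\le r<m$ and let $\Omega$ be saturated. The following are equivalent.
\begin{enumerate}
\item $\Omega$ is laminar.
\item For every $X$ of rank $r$, every starting point has a descent path to a zero of $f$.
\item For almost every $X$ of rank $r$, almost every starting point has a descent path to a zero of $f$.
\item For almost every $X$ of rank $r$, the function $f$ has no spurious local minimizer.
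\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}

We prove the two directions in stronger forms. The first does not need saturation.

\begin{thm}[Laminar Case]\label{thm:lam}
Let $\Omega$ be laminar and let $X$ be any matrix of rank $r$. Then every $U_0$ has a descent path to a zero of $f$. Suppose in addition that, for every active set $K$, the complete columns of $X$ restricted to the rows $K$ have rank $r$. If $f(U_0)>0$, then the path can be chosen so that $f$ is strictly decreasing. In particular, there is then no spurious local minimizer.
\end{thm}

\begin{thm}[Non-Laminar Case]\label{thm:trap}
Let $r\ge2$, and let $\Omega$ be saturated but not laminar. There are a nonempty open set $\mathcal X$ in the manifold of rank-$r$ matrices and a nonempty open set $\mathcal V$ of subspaces such that, for every $X\in\mathcal X$:
\begin{enumerate}
\item $\spn(X)$ is the only zero of $f$;
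\item all descent paths that start in $\mathcal V$ remain in a compact set on which $f>0$;
\item $f$ has a spurious local minimizer.
\end{enumerate}
\end{thm}

These theorems are proved in Appendices \ref{app:lam} and \ref{app:trap}. In Theorem \ref{thm:main}, statement 1 implies statement 2 by Theorem \ref{thm:lam}, and statement 2 clearly implies statement 3. By Theorem \ref{thm:trap}, each of statements 3 and 4 implies statement 1.

It remains to show that statement 1 implies statement 4. We claim that a saturated laminar pattern has at least $r$ complete columns. This is clear if every active set equals $[m]$. Otherwise, let $K$ be maximal among the active sets different from $[m]$. Choose $r+1$ rows that include one row in $K$ and one row outside it. An active set containing these rows must strictly contain $K$, so it equals $[m]$. Saturation now proves the claim. The additional hypothesis of Theorem \ref{thm:lam} therefore holds for every generic $X$, which gives statement 4. \hfill$\blacksquare$

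\begin{remrk}
The randomized gradient algorithm of \cite[Sec.~IV-A]{DKM} moves along geodesic arcs on which $f$ decreases. It therefore fails with positive probability on every matrix provided by Theorem \ref{thm:trap}. In the other direction, Theorem \ref{thm:lam} is a statement about the landscape of $f$. Like the paths in \cite{DKM}, its paths are constructed with knowledge of $X$.
\end{remrk}

\subsection{Two Missing Entries}

A pattern with one missing entry is laminar, as is a pattern with two missing entries in a common row or column. If $r\ge2$ and $m,n\ge r+2$, then two missing entries in distinct rows and columns give a saturated pattern that is not laminar. For all such $m$, $n$ and $r$, the least number of missing entries that can destroy descent paths is thus exactly two.

Theorem \ref{thm:trap} gives only a positive probability of failure. For gradient flow on Example 1, the probability is close to one when $m$ is large.

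\begin{thm}\label{thm:flow}
There is an absolute constant $c>0$ with the following property. Let $m\ge4$, let $n$ be sufficiently large in terms of $m$, and consider Example 1. Draw $U_0$ from the isotropic distribution. With probability at least $1-e^{-cm}$, along every gradient trajectory from $U_0$, the largest principal angle between $U(t)$ and $\spn(X)$ exceeds $\pi/10$ for all sufficiently large $t$.
\end{thm}

The proof is in Appendix \ref{app:flow}. In \cite{YZLS}, success is rare because exponentially many minimizers have basins of nearly equal size. Here a single trap collects almost all of the starting points.

\subsection{Other Sampling Patterns}

We do not classify unsaturated patterns, and Theorem \ref{thm:main} is false if saturation is simply omitted. Suppose that row $k$ is never observed, so that $e_k\in B_i$ for all $i$. Stretching the $k$th coordinate preserves $\dist(u,B_i)$ and does not decrease $\|u\|$. If $U_0^Te_k\ne0$, the stretched subspaces converge to one that contains $e_k$, which is a zero of $f$. Statement 3 then holds whether or not $\Omega$ is laminar, although the zero that is reached need not give a completion.

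\section{Conclusion}\label{sec:concl}

The descent guarantee for the geometric objective extends from full sampling to all laminar patterns. Among saturated patterns in rank at least two, it extends no further. Two missing entries suffice to create spurious minimizers, and in rank two they can make gradient flow fail from all but an exponentially small fraction of starting points. We have not classified unsaturated patterns, nor proved an analogue of Theorem \ref{thm:flow} for discrete line-search methods.

\appendices

\section{Proof of Theorem \ref{thm:lam}}\label{app:lam}

We move one block of rows of $U$ at a time while keeping its Gram matrix fixed. This freezes the first term of \eqref{eq:var}, and the second term is concave. The next lemma exploits this by a rank reduction, in the spirit of those used in semidefinite programming \cite{Pataki}.

\begin{lemma}\label{lem:rot}
Let $L\subset W$ be subspaces of $\R^m$ with $\dim L=r$, and let $P_L$ be the orthogonal projection onto $L$. Let $\phi$ be a convex function on the $m\times r$ matrices with columns in $L$. Every $m\times r$ matrix $Y$ with columns in $W$ can be moved continuously to a matrix with columns in $L$ in such a way that the columns stay in $W$, the matrix $Y^TY$ is constant, and $\phi(P_LY)$ is nondecreasing. If $\phi$ is strictly convex and initially $Y\ne P_LY$, then $\phi(P_LY)$ can be made strictly increasing.
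\end{lemma}
\begin{IEEEproof}
We use induction on the rank of $M=(I-P_L)Y$. If $M=0$, no move is needed. Otherwise choose a unit vector $\nu\in\spn(M)\subset W\cap L^\perp$, and put $\eta=Y^T\nu\ne0$. The map $y\mapsto Y^Ty$ from $L$ to $\R^r/\spn(\eta)$ has a nontrivial kernel. So there is a unit vector $y\in L$ with $Y^Ty=\alpha\eta$ for some $\alpha\in\R$. Put $\beta=\sqrt{1+\alpha^2}$ and
\[
Y'=(I-yy^T-\nu\nu^T)Y,\qquad Y_s=Y'+\left(sy+\sqrt{\beta^2-s^2}\,\nu\right)\eta^T,\quad|s|\le\beta .
\]
Then $Y_\alpha=Y$, the columns of $Y_s$ lie in $W$, and $Y_s^TY_s=Y'^TY'+\beta^2\eta\eta^T$ for all $s$.

The matrix $P_LY_s=P_LY'+sy\eta^T$ is a nonconstant affine function of $s$, so $\phi(P_LY_s)$ is convex in $s$. It is therefore nondecreasing as $s$ moves from $\alpha$ to at least one of the endpoints $\pm\beta$. If $\phi$ is strictly convex, it is strictly increasing along this move. At either endpoint $(I-P_L)Y_s=(I-\nu\nu^T)M$, whose rank is one less than that of $M$.
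\end{IEEEproof}

We may ignore inactive columns and columns with $D_ix_i=0$ when evaluating $f$. List the distinct active sets as $K_1,\dots,K_q$ in order of nondecreasing size. At stage $a$ we choose a subspace $L_a\subset\R^{K_a}$ of dimension at most $r$, and move $U$ so that
\begin{equation}\label{eq:inv}
\spn(D_{K_j}X)\subset L_j\quad\text{and}\quad\spn(D_{K_j}U)\subset L_j
\end{equation}
for all $j\le a$. Condition \eqref{eq:inv} forces $f_i(U)=0$ whenever $\Omega_i=K_j$. Indeed, the map $w\mapsto D_iUw$ from $\R^r$ to $L_j/\spn(\bar x_i)$ has a nontrivial kernel, and a unit vector in this kernel makes \eqref{eq:var} vanish. After stage $q$ we therefore have $f(U)=0$.

Suppose that \eqref{eq:inv} holds for all $j<a$, and write $K=K_a$. By laminarity and the chosen order, each earlier set is contained in $K$ or disjoint from it. Define
\[
W=\{y\in\R^K:\ D_{K_j}y\in L_j\text{ for all }j<a\text{ with }K_j\subset K\}.
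\]
This subspace contains the columns of $D_KX$ and of $Y=D_KU$. If $\dim W\le r$, take $L_a=W$ and do not move. Otherwise, let $L=L_a$ be an $r$-dimensional subspace of $W$ containing $\spn(D_KX)$.

Consider any motion of $Y$ with columns in $W$ and with $Y^TY$ fixed, the rows of $U$ outside $K$ being held constant. It preserves $U^TU=I$, and it preserves \eqref{eq:inv} for $j<a$. By laminarity there are three kinds of active columns.
\begin{enumerate}
\item If $\Omega_i\cap K=\emptyset$, then $f_i$ is constant by \eqref{eq:var}.
\item If $\Omega_i\subsetneq K$, then $f_i=0$ throughout, by \eqref{eq:inv}.
\item If $\Omega_i\supset K$, then $G_i=U^TD_iU$ and $c_i=U^T(I-D_K)\bar x_i$ are constant. Put $A=P_LY$. Since $D_K\bar x_i\in L$, formula \eqref{eq:var} becomes
\[
-f_i(U)=\max_{\|w\|=1}\left(\left(w^T(A^TD_K\bar x_i+c_i)\right)^2-w^TG_iw\right).
\]
The right side is a convex function of $A$.
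\end{enumerate}
Thus $-f(U)=\phi(P_LY)$ along all such motions, for one convex function $\phi$. Lemma \ref{lem:rot} gives a descent path at whose end \eqref{eq:inv} also holds for $j=a$. This completes the stage and proves the first assertion.

A complete column contributes $\|A^TD_K\bar x_i+c_i\|^2-1$ to $\phi$. Under the additional hypothesis, the vectors $D_K\bar x_i$ of the complete columns span $L$, so $\phi$ is strictly convex. Every move then strictly decreases $f$. If $f(U_0)>0$, at least one move is made, and concatenating the moves gives the required path. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}

Relabel the columns so that $\Omega_1$ and $\Omega_2$ are active and neither nested nor disjoint. Choose rows
\[
j\in\Omega_2\setminus\Omega_1,\qquad k\in\Omega_1\setminus\Omega_2,\qquad\ell\in\Omega_1\cap\Omega_2,
\]
and sets $R_1\subset\Omega_1\setminus\{k,\ell\}$ and $R_2\subset\Omega_2\setminus\{j,\ell\}$, each of size $r-1$. Neither set contains $j$, $k$ or $\ell$.

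Fix an $m\times(r-1)$ matrix $F$ whose rows $j,k,\ell$ are zero, whose rows $R_2$ form the identity, and whose rows $R_1$ form an invertible matrix. For instance, let the rows in $R_1\setminus R_2$ be copies of those in $R_2\setminus R_1$. Write $F_{:1}$ for the first column of $F$. For $0<s<1/4$, put $z=e_k+se_j+s^2e_\ell$ and
\[
x_1=z,\qquad x_2=F_{:1}+sz,\qquad x_i=F(1,i,\dots,i^{r-2})^T+s^2i^{r-1}z\quad(i\ge3).
\]
Let $R=R_2\cup\{k\}$. By saturation, at least $r$ columns observe $R$, and column 2 is not among them. Any $r$ columns other than $x_2$ are independent, by the Vandermonde determinant. So $X$ has rank $r$ and $\spn(X)=\spn[F,z]$.

Consider the subspaces $\spn[A,q]$, where the $m\times r$ matrix $[A,q]$ agrees with $[F,z]$ on the rows $R$. The other entries of $[A,q]$ are coordinates on an open subset of the Grassmann manifold. Let $\mathcal T$ be the compact box in which all entries of $[A-F,q-z]$ lie in $[-1,1]$ and $q_j\le0$. Since $z_j>0$, we have $\spn(X)\notin\mathcal T$. Below, $C$ and implied constants depend only on $\Omega$ and $F$.

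\emph{Step 1: A low point inside $\mathcal T$.} Let $z'=z-2se_j$ and $U'=\spn[F,z']$. This is an interior point of $\mathcal T$. Apply \eqref{eq:test} with
\[
y_1=x_1-2se_j=z',\qquad y_2=x_2-2se_k=(F_{:1}-sz')+2s^3e_\ell,\qquad y_i=x_i\quad(i\ge3).
\]
Each $y_i$ has norm at least one and lies within $Cs^3$ of $U'$. Hence
\begin{equation}\label{eq:low}
f(U')\le\sum_i\frac{\dist(y_i,U')^2}{\|y_i\|^2}\le Cs^6 .
\end{equation}

\emph{Step 2: A lower bound on the boundary.} Let $J$ consist of columns 1 and 2 and all columns that observe $R$. Each of them has a nonzero observed entry. We claim that, for a sufficiently small $\kappa>0$ independent of $s$,
\begin{equation}\label{eq:wall}
\sum_{i\in J}f_i(U)\ge\kappa^2s^4\qquad\text{for all }U\in\partial\mathcal T .
\end{equation}
Suppose that $U=\spn[A,q]\in\partial\mathcal T$ violates this, and put $\delta=\kappa s^2$. For each $i\in J$, formula \eqref{eq:dist} provides a unit vector $u=Ay+tq$ and a scalar $c$, all depending on $i$, with
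\begin{equation}\label{eq:fit}
\|D_i(u-cx_i)\|\le\delta,\qquad1/C\le\|(y,t)\|\le1 .
\end{equation}
The bounds on $(y,t)$ hold because it is the restriction of $u$ to $R$ and because $[A,q]$ is bounded.

First fix a row $\rho\notin R$, and let $h^T$ be row $\rho$ of $[A-F,q-z]$. Suppose that column $i$ observes $R\cup\{\rho\}$, and let $w_i$ be the restriction of $x_i$ to $R$. The rows $R$ of \eqref{eq:fit} give $\|(y,t)-cw_i\|\le\delta$. For small $\kappa$ this implies $|c|\ge1/C$. Row $\rho$ then gives $|h^Tw_i|\le C\delta$.

By saturation, this bound holds for $r$ columns other than column 2. Consider the polynomial
\[
h_1+h_2\xi+\dots+h_{r-1}\xi^{r-2}+s^2h_r\xi^{r-1}.
\]
If column 1 is not among these $r$ columns, the polynomial is $O(\delta)$ at $r$ distinct points of $[n]$. If column 1 is among them, the polynomial is $O(\delta)$ at $r-1$ such points and its leading coefficient is $O(\delta)$. In both cases, interpolation shows that all its coefficients are $O(\delta)$. As $\rho$ was arbitrary,
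\begin{equation}\label{eq:conf}
\|A-F\|\le C\delta,\qquad\|q-z\|\le C\kappa .
\end{equation}
For small $\kappa$, the only face of $\mathcal T$ compatible with \eqref{eq:conf} is $q_j=0$. Note also that rows $j$ and $\ell$ of $A$ are $O(\delta)$.

Next apply \eqref{eq:fit} to column 1. The vector $x_1=z$ vanishes on $R_1$, where $F$ is invertible. By \eqref{eq:conf}, the rows $R_1$ therefore give $\|y\|\le C\kappa$, and so $|t|\ge1/C$ for small $\kappa$. Rows $k$ and $\ell$ give $|t-c|\le\delta$ and $|tq_\ell-cs^2|\le C\delta$. It follows that $|q_\ell-s^2|\le C\kappa s^2$. Thus $q_\ell\ge s^2/2$ for small $\kappa$.

Finally apply \eqref{eq:fit} to column 2, whose entries in rows $j$ and $\ell$ are $s^2$ and $s^3$. Since $q_j=0$, row $j$ gives $|c|s^2\le C\delta$, that is, $|c|\le C\kappa$. The rows $R_2$ then give $\|y\|\le C\kappa$. Row $\ell$ gives $|tq_\ell-cs^3|\le C\delta$, and so $|t|\le C\kappa$. For small $\kappa$ this contradicts $\|(y,t)\|\ge1/C$. This proves \eqref{eq:wall}.

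\emph{Step 3: Perturbation.} Fix $s$ so small that the bound in \eqref{eq:low} is less than $\omega=\kappa^2s^4/2$. Keep $\mathcal T$ fixed. The sum in \eqref{eq:wall} is jointly continuous in the subspace and in the matrix near $X$, because the columns in $J$ have nonzero observed parts. The upper bound in \eqref{eq:low} is also jointly continuous, if each $y_i$ is obtained from the perturbed column by the same shift as before.

Hence there are a neighborhood $\mathcal V\subset\mathcal T$ of $U'$ and a neighborhood of $X$ such that, for every rank-$r$ matrix $\tilde X$ in the latter,
\[
f<\omega\ \text{ on }\mathcal V,\qquad f>\omega\ \text{ on }\partial\mathcal T,\qquad\spn(\tilde X)\notin\mathcal T .
\]
Take both neighborhoods open, and let $\mathcal X$ be the set of generic matrices in the second. For these matrices, Lemma \ref{lem:unique} gives assertion 1, and therefore $f>0$ on $\mathcal T$. A descent path from $\mathcal V$ cannot meet $\partial\mathcal T$, which gives assertion 2. The minimum of $f$ over $\mathcal T$ is attained in the interior, which gives assertion 3. \hfill$\blacksquare$

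\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

We use the notation of Example 1. The trajectory first absorbs $v$. It then approaches the curve $V_\tau$ near $\tau=2$, and from then on it is confined between the two peaks.

The plane $B_1$ contains every $z_\tau$. Let $p=z_{-2}/\|z_{-2}\|$, which is orthogonal to $v$, and complete it to an orthonormal basis $p,q$ of $B_1$. With a suitable sign for $q$, as $n\to\infty$,
\[
p\to p_0=(e_2-e_1)/\sqrt2,\qquad q\to q_0=(e_1+e_2)/\sqrt2 .
\]
Vectors of $B_1$ have third entry zero, so every unit vector $b\in B_1$ satisfies
\begin{equation}\label{eq:angle}
(b^T\bar v)^2\le2/3=(q_0^T\bar v)^2 .
\end{equation}

Put $\sigma=\|P\bar v\|=\sqrt{1-d^2}$. When $\sigma>0$, the plane $U$ has an orthonormal basis $v'=P\bar v/\sigma$ and $u$, where $u$ spans $U\cap v^\perp$. Write $P_0,\sigma_0,u_0$ for the initial values. We consider the starting points with
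\begin{equation}\label{eq:good}
\sigma_0^2\ge\gamma,\qquad(q_0^Tu_0)^2\ge2\gamma,\qquad\|P_0p_0\|^2\le10^{-4}.
\end{equation}
The first two quantities are almost surely positive. The third has the $\mathrm{Beta}(1,(m-2)/2)$ distribution, so it exceeds $10^{-4}$ with probability $(1-10^{-4})^{(m-2)/2}<e^{-m/40000}$. We may therefore fix $\gamma=\gamma(m)>0$ so that \eqref{eq:good} holds with probability at least $1-e^{-m/40000}$.

From now on, constants may depend on $m$. The symbol $o(1)$ refers to $n\to\infty$, uniformly over all trajectories that satisfy \eqref{eq:good}. Differential inequalities hold almost everywhere.

\emph{Step 1: Absorbing $v$.} Write $\Sigma=N\bar v\bar v^T+\Sigma'$, where $\|\Sigma'\|\le3$. By \eqref{eq:basic}, $\frac{d}{dt}\sigma^2\ge4N\sigma^2d^2-12\sigma d$. Hence $\chi=d^2/\sigma^2$ satisfies
\[
\dot\chi\le-4N\chi+12\sqrt\chi\,(1+\chi).
\]
While $\chi\le\chi(0)+1$, the right side is at most $-2N\chi+C/N$, and so $\chi(t)\le\chi(0)e^{-2Nt}+C/N^2$. For large $n$ this bound persists for all time. Thus $\sigma\ge1/C$ at all times, and $d=O(1/n)$ for all $t\ge t_0:=n^{-1/2}$.

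The matrix $uu^T=P-v'v'^T$ is a smooth function of $P$, with bounded derivative where $\sigma\ge1/C$. The part of \eqref{eq:flow} that comes from $N\bar v\bar v^T$ does not change it. Indeed, this part generates the action of $\exp(2Nt\bar v\bar v^T)$ on subspaces, and that map fixes $v^\perp$ pointwise. The remaining part of \eqref{eq:flow} is bounded. So $uu^T$ moves by $O(t_0)$ before time $t_0$, and
\[
P(t_0)=\bar v\bar v^T+u_0u_0^T+o(1).
\]
Put $h=\|Pp\|^2$. Using $f_1\le1-\|Pq\|^2$, \eqref{eq:angle} and \eqref{eq:good}, we obtain
\begin{equation}\label{eq:init}
g(t_0)\le\tfrac13-2\gamma+o(1),\qquad h(t_0)\le10^{-4}+o(1).
\end{equation}

\emph{Step 2: Approaching the curve.} Let $t_1\in[t_0,\infty]$ be the first time from $t_0$ on at which one of the conditions
\begin{equation}\label{eq:stop}
g>\eps^{7/2},\qquad g<\tfrac13-\gamma,\qquad h<\tfrac1{625}
\end{equation}
fails. We show that $t_1$ is finite and that only the first condition fails there.

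Suppose that the last two conditions hold. The quadratic form of $P$ on $B_1$ has largest eigenvalue $\lambda=1-f_1>2/3+\gamma$, and its other eigenvalue is at most $h$. So the closest unit vector $b\in B_1$ is unique up to sign. It is an eigenvector of this form, so
\begin{equation}\label{eq:eig}
p^TPb=\lambda\,p^Tb .
\end{equation}
Since $\|Pb\|^2=\lambda$, it follows that $(p^Tb)^2\le h/\lambda<1/400$.

At $\eps=0$ we have $|p^Tz_\tau|/\|z_\tau\|=|2-\tau|/\sqrt{2\tau^2+8}$. This vanishes at $\tau=2$ and exceeds $1/20$ at $\tau=1$ and at $\tau=9/4$. The lines in $B_1$ with $|p^Tb|<1/20$ form an arc. Hence, for large $n$, the vector $b$ is parallel to $z_\tau$ for some $\tau\in[1,9/4]$. Part 3 of Lemma \ref{lem:example} now gives
\begin{equation}\label{eq:f2}
\sqrt{f_2}\le C\left(d+\eps\sqrt{f_1}+\eps^2\right)\le o(1)\sqrt g+C\eps^2 .
\end{equation}

On $[t_0,t_1)$ write $\dot U=H+E$, where
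\[
H=2(I-P)SU=-\nabla g,\qquad S=N\bar v\bar v^T+bb^T .
\]
By \eqref{eq:basic}, \eqref{eq:f2} and the condition $g>\eps^{7/2}$,
\[
\|E\|_F\le2\sqrt{f_2}+2\eps^3=o(1)\sqrt g .
\]
To bound $H$ from below, note that $(b^Tu)^2=\lambda-(b^Tv')^2\ge\gamma/2$, by \eqref{eq:angle} and $d=o(1)$. Therefore
\[
\|(I-P)Su\|^2=(b^Tu)^2f_1\ge\gamma f_1/2,\qquad\|(I-P)Sv'\|\ge N\sigma d-\sqrt{f_1}.
\]
Both $\sqrt{f_1}$ and $Nd$ are thus at most $C\|H\|_F$, and so $g\le C\|H\|_F^2$. For large $n$ it follows that
\[
\dot g=-\langle H,H+E\rangle\le-\tfrac12\|H\|_F^2\le-g/C .
\]
Hence $g$ decays exponentially. In particular $t_1<\infty$, the second condition in \eqref{eq:stop} holds at $t_1$, and
\begin{equation}\label{eq:int}
\int_{t_0}^{t_1}\|H\|_F^2\,dt\le\tfrac23,\qquad\int_{t_0}^{t_1}\|E\|_F\,dt=o(1).
\end{equation}

It remains to control $h$. We claim that
\begin{equation}\label{eq:h}
\dot h\le3h\|H\|_F^2+2\|E\|_F .
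\end{equation}
The contribution of $E$ to $\dot h$ is $2p^TEU^Tp\le2\|E\|_F$. The contribution of $H$ is $4p^T(I-P)SPp$, which vanishes if $h=0$. Otherwise put $w=Pp/\sqrt h$. By $p^T\bar v=0$ and \eqref{eq:eig}, this contribution equals
\begin{equation}\label{eq:contrib}
4h\left[\frac{f_1}{\lambda}(b^Tw)^2-N(\bar v^Tw)^2\right].
\end{equation}
Now $(b^Tw)(I-P)b=(I-P)Sw-N(\bar v^Tw)(I-P)\bar v$. Taking squared norms and using $Nd^2\le g$, we get
\[
f_1(b^Tw)^2\le\tfrac12\|H\|_F^2+2g\,N(\bar v^Tw)^2 .
\]
Since $2g\le2/3\le\lambda$, the bracket in \eqref{eq:contrib} is at most $\frac34\|H\|_F^2$. This proves \eqref{eq:h}.

Gronwall's inequality, with \eqref{eq:init} and \eqref{eq:int}, gives $h(t_1)\le e^2\cdot10^{-4}+o(1)<1/625$. Thus at time $t_1$ we have $g\le\eps^{7/2}$, and $b$ is parallel to some $z_\tau$ with $\tau\in[1,9/4]$. By \eqref{eq:f2}, we also have $g+f_2=o(\eps^3)$ at this time.

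\emph{Step 3: Confinement.} Let $\mathcal S=\{U:f(U)\le2\eps^3\}$. By \eqref{eq:split} and Step 2, this set contains $U(t_1)$, and hence $U(t)$ for all $t\ge t_1$. On $\mathcal S$, both $d$ and $\sqrt{f_1}$ are $O(\eps^{3/2})$. By \eqref{eq:angle}, for any closest unit vector $b\in B_1$, the projections onto $U$ and onto $\spn(v,b)$ then differ by $O(\eps^{3/2})$.

This cannot hold for both $b=p$ and $b=q$, since the two corresponding planes stay a fixed distance apart. So the two eigenvalues of $P$ on $B_1$ are distinct, and the line spanned by $b$ is unique and continuous on $\mathcal S$. We write it as $\spn(z_{\tau(U)})$, where $\tau(U)$ lies on the circle $\R\cup\{\infty\}$ and $z_\infty=e_1$.

The function $\Psi$ is less than one on $[1,9/4]$. By Step 2 and part 1 of Lemma \ref{lem:example}, there is thus an absolute constant $\theta<1$ such that, for large $n$,
\[
f(U(t))\le f(U(t_1))\le\theta\eps^3\qquad(t\ge t_1).
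\]
If $U\in\mathcal S$ and $\tau(U)=5/2$, then $f(U)\ge\eps^3\psi(U)=(1-o(1))\eps^3>\theta\eps^3$. If $U\in\mathcal S$ and $\tau(U)=0$, then part 2 of Lemma \ref{lem:example} and the Lipschitz property of $\sqrt{f_2}$ give $\sqrt{f_2(U)}\ge\eps/C-O(\eps^{3/2})$, which contradicts $U\in\mathcal S$.

By continuity, $0<\tau(U(t))<5/2$ for all $t\ge t_1$. On this interval $\Psi\ge3/28$. Therefore
\[
\|(I-P(t))\bar z\|^2\ge\tfrac3{28}-o(1)>\sin^2(\pi/10)\qquad(t\ge t_1).
\]
Since $\bar z$ is a unit vector of $\spn(X)$, the theorem follows. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{GLM} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' in \emph{Proc. NIPS}, 2016. arXiv:1605.07272.

\bibitem{GJZ} R. Ge, C. Jin, and Y. Zheng, ``No spurious local minima in nonconvex low rank problems: A unified geometric analysis,'' in \emph{Proc. ICML}, 2017. arXiv:1704.00708.

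\bibitem{SET} W. Dai, O. Milenkovic, and E. Kerman, ``Subspace evolution and transfer (SET) for low-rank matrix completion,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011. arXiv:1006.2195.

\bibitem{YZLS} B. Yal\c{c}{\i}n, H. Zhang, J. Lavaei, and S. Sojoudi, ``Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods,'' in \emph{Proc. AISTATS}, 2022. arXiv:2110.10279.

\bibitem{DKM} W. Dai, E. Kerman, and O. Milenkovic, ``A geometric approach to low-rank matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. Numbering refers to arXiv:1006.2086.

\bibitem{LJP} H. Li, J. Johnson, and D. Pimentel-Alarc\'on, ``High rank matrix completion via Grassmannian proxy fusion,'' arXiv:2602.02565, 2026.

\bibitem{Rubin} D. B. Rubin, ``Characterizing the estimation of parameters in incomplete-data problems,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~467--474, 1974.

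\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Pataki} G. Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, pp.~339--358, 1998.

\end{thebibliography}

\end{document}
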